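# The bond dimension of Matrix-Product Belief Propagation on trees at high temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix-Product Belief Propagation computes observables of stochastic, possibly reweighted, dynamics on networks by storing functions of whole trajectories as products of $d\times d$ matrices. The size $d$ needed for a given accuracy has so far been assessed numerically. Here it is determined for weakly coupled discrete dynamics on trees of bounded degree. A relative error $e^{-L}$ per time step, on every trajectory, is attained with $\log d=O(L^{2/3}\log^{1/3}L)$, independently of the network size and the time horizon. A family of time-homogeneous models shows that this is optimal. The upper bound also holds for the standard Kinetic Ising dynamics on trees whenever $\beta\max_i\sum_j|J_{ji}|<1$, and, with one more factor $\log^{1/3}L$, for weakly coupled angular variables. In all these cases, a variant of the method computes local observables with error $\delta$ in $NT\delta^{-o(1)}$ arithmetic operations, where $N$ is the number of nodes and $T$ is the horizon.

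## I. Introduction

Stochastic dynamics on sparse networks are used to model epidemics, neural activity and disordered magnets. The task considered here is to compute their marginals, time correlations and free energies with a guaranteed error. Monte Carlo sampling needs of order $\delta^{-2}$ trajectories to reach an absolute error $\delta$, which makes small correlations and rare events expensive to resolve.

On trees, Dynamic Cavity [1] and Dynamic Belief Propagation [2] are exact, but their messages have exponentially many entries in the horizon $T$. Markovian closures [3] avoid this by cutting the memory. Barthel, De Bacco and Franz [4] instead stored the messages as matrix-product states, and Crotti and Braunstein [5] developed this into Matrix-Product Belief Propagation (MPBP). Florio and Braunstein [6] extended it to continuous variables and real couplings by expanding in a basis of $K$ functions.

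An iteration of MPBP has linear cost at fixed $K$ and fixed bond dimension $d$, so the value of the method rests on how large these must be. Small values work in experiments, and the error is reported to decay typically exponentially in $d$ [7]. To our knowledge, however, the only general bound on $d$ is exponential in $T$ [7], and error control concerns single truncations rather than the final output.

More is known in other geometries. Bond dimensions subpolynomial in the inverse error have been proved for ground states, thermal states and time evolution of quantum chains [8–10]. A polynomial bound is known for a Gaussian bath [11]. These results do not cover an interacting tree, where the number of nodes grows exponentially with distance. On general bounded-degree graphs, high-temperature interpolation [12,13] has a cost polynomial in $1/\delta$.

Here it is shown that, for weakly coupled discrete models on trees of bounded degree, the worst-case bond dimension for an error $\delta$ per time step satisfies
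$$\log d=\Theta\big(L^{2/3}\log^{1/3}L\big),\qquad L=\log(1/\delta).$$
The error therefore decays faster than any power of $d$, although not exponentially in the worst case. The upper bound is extended to weakly coupled angular variables, with an extra logarithmic factor, and to the standard Kinetic Ising model with $\beta\max_i\sum_j|J_{ji}|<1$. In these regimes it leads to an algorithm with a global error guarantee, whose cost is linear in $NT$ and subpolynomial in $1/\delta$.

The main step is a rank bound for the high-temperature series, obtained by cutting each diagram along a surface adapted to it in both time and depth. Sparse cuts have been used for counting on lattices and planar graphs by Zbarsky [14], Nederlof [15] and Tu [16], and the rule of taking the first sparse cut is from [15]. Rank bounds for polynomial approximants go back to [8]. The decomposition into blocks follows [9], and exact matrix-product forms of series coefficients are also used in [10].

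Section II describes the models and the method, and Section III treats Kinetic Ising. The theorems are stated in Section IV and proved in the appendices.

## II. Models and methods

Consider a tree with $N\ge2$ nodes and degrees at most $\Delta\ge2$. Node $i$ has state $x_i^t$ at time $t=0,\dots,T$, and the pair $(i,t)$ is called a *site*. States are either discrete, $x\in\mathbb Z_q$, or angular, $x\in\mathbb R/2\pi\mathbb Z$. As in [5,6], trajectories have distribution
$$p(\overline{\boldsymbol x})=\frac1Z\prod_i f_i^0(x_i^0)\prod_{t=1}^Tf_i^t(x_i^t,x_i^{t-1},\boldsymbol x_{\partial i}^{t-1}).$$
After rescaling by constants, write $f_i^0=\phi_i^0$ and $f_i^t=\phi_i^t(x_i^t)\,g_i^t$, where each $\phi_i^t$ is a probability distribution and $g_i^t\ge0$. A single-site reweighting, such as an observation or a tilt, changes only $\phi$. The symbol $\mathbb E$ denotes the average over independent states with laws $\phi_i^t$, and $\mathbb E[\,\cdot\mid\cdot\,]$ holds the indicated states fixed.

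For an edge $(i,j)$, let $V_{ij}$ be the set of nodes on the side of $i$, and let $\xi^t=(x_i^t,x_j^t)$. The exact message is
$$\mu_{ij}(\overline\xi)=\prod_t\phi_i^t(x_i^t)\;\mathbb E\Big[\prod_{k\in V_{ij}}\prod_{t=1}^Tg_k^t\,\Big|\,\overline\xi\Big].$$
A *$\delta$-approximation* of bond dimension $d$ is a product $\tilde\mu=A^0(\xi^0)\cdots A^T(\xi^T)$ of real matrices of size at most $d\times d$ such that
$$e^{-\delta T}\mu_{ij}(\overline\xi)\le\tilde\mu(\overline\xi)\le e^{\delta T}\mu_{ij}(\overline\xi)\quad\text{for every }\overline\xi. \tag{1}$$
Throughout, $\delta\le1/10$ and $L=\log(1/\delta)$. Constants $C,c>0$ may change from line to line.

The *rank* of a function of $\overline\xi$ at the cut $t$ is its matrix rank with rows $(\xi^0,\dots,\xi^t)$ and columns $(\xi^{t+1},\dots,\xi^T)$. A bound on the rank refers to all cuts. These ranks are the minimal bond dimensions, and any matrix-product state can be reduced to them exactly in polynomial time [17].

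### A. Basis choice and expansion

We use the Fourier basis $u_\alpha$, with $u_0=1$. For angles, $|\alpha|$ is the absolute value of the frequency. For discrete states, set $|\alpha|=1$ for all $\alpha\ne0$, and $|0|=0$.

A *deformation* of the model is a family of factors $g_i^t(z)$, analytic near $[0,1]$, with $g_i^t(1)=g_i^t$ and with an expansion at $z=0$ of the form
$$g_i^t(z)=1+\sum_e c_e\,z^{n_e}\,u_\gamma(x_i^t)\prod_{j\in\partial i\cup\{i\}}u_{\alpha_j}(x_j^{t-1}),\qquad n_e\ge\max\Big(1,|\gamma|,\sum_j|\alpha_j|\Big). \tag{2}$$
The indices $\gamma,\alpha_j$ depend on the term $e$. Its support $S_e$ consists of $(i,t)$ and of the sites $(j,t-1)$ with $\alpha_j\ne0$.

The model is *weakly coupled* if it has a deformation such that, for some $R>1$ and every site $v$,
$$\sum_{e:\,v\in S_e}|c_e|\,R^{n_e}\,6^{|S_e|}\le1. \tag{3}$$
The sum runs over the terms of all factors, and no condition is placed on $\phi$. For discrete states, (3) holds when $\max|g_i^t-1|$ is below a threshold depending only on $\Delta$ and $q$. For angles, it holds when the functions $g_i^t-1$ are analytic and sufficiently small in a fixed complex strip.

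For a time interval $I\subseteq[1,T]$ containing $|I|$ times, define the *window message*
$$M_I(\overline\xi;z)=\mathbb E\Big[\prod_{k\in V_{ij}}\prod_{t\in I}g_k^t(z)\,\Big|\,\overline\xi\Big],\qquad M_\emptyset=1.$$
It is written $M^{ij}_I$ when the edge matters. Let $Z_I(z)=\mathbb E\prod_k\prod_{t\in I}g_k^t(z)$, with the product over all nodes. A *local observable* is a product $O=u_\alpha(x_i^t)u_{\alpha'}(x_j^{t'})$ with $j\in\partial i\cup\{i\}$ and arbitrary times. Its normalized average in the deformed model is $\langle O\rangle_z$.

Let $U_\kappa$ be the open complex $\kappa$-neighborhood of $[0,1]$, and fix a reference trajectory $\overline\xi_*$. The deformation is *regular*, with constants $\kappa$ and $C_0$, if every $M_I$ is analytic and nonzero on $U_\kappa$ and
$$H_I:=\log M_I(\overline\xi;z)-\log M_I(\overline\xi_*;z)\quad\text{satisfies}\quad|H_I|\le C_0|I|\ \text{ on }U_\kappa .$$
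Logarithms are normalized to vanish at $z=0$.

**Lemma 1.** *Under (3) the deformation is regular, with $\kappa=R-1$ and $C_0=8$. Moreover, $|\log Z_{[1,T]}|\le N(T+1)$ and $|\langle O\rangle_z|\le e^4$ on $U_\kappa$.*

This is a standard cluster expansion, given in Appendix B.

### B. Rank of the expansion

Write $[z^n]F$ for the coefficient of $z^n$ in $F$. The following bound needs no assumption on the strength of the couplings.

**Lemma 2.** *Let $\ell\ge2$, $|I|\le4\ell$ and $0\le n,p\le\ell$. The rank of $[z^n](M_I)^p$ is at most*
$$D_\ell=\exp\Big[C\big(\ell^2\log\ell\,\log Q\,\log\Delta\big)^{1/3}\Big], \tag{4}$$
*where $Q=q^2$ for discrete states and $Q=(2\ell+1)^2$ for angles. The constant depends at most on $q$.*

The proof is in Appendix A, and the exponent arises as follows. A diagram of order $\ell$ has at most $\ell$ lines. Within $\ell/m$ steps of the cut there is a time crossed by at most $m$ lines. Specifying their positions can still take of order $\ell$ bits, because the tree grows exponentially.

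However, within depth about $\ell/k$ there is a level crossed by at most $k$ later lines. It suffices to specify the positions down to that level, together with the crossings of the level. Up to logarithms, the total cost is $\ell/m+m\ell/k+k$, whose minimum is of order $\ell^{2/3}$.

### C. Truncation by order

Values at $z=1$ are recovered by Barvinok's interpolation [12].

**Lemma 3.** *For each $\kappa>0$ there are $C$, $\theta<1$ and weights $\omega_{n\ell}$ such that, if $F$ is analytic on $U_\kappa$ and $|F|\le B$,*
$$\Big|F(1)-\sum_{n\le\ell}\omega_{n\ell}[z^n]F\Big|\le CB\theta^\ell .$$

*Proof.* The map $\zeta(w)=-\frac\kappa2\log[1-(1-e^{-2/\kappa})w]$ fixes $0$ and $1$. On the closed unit disc, its real part lies in $[-\frac\kappa2\log2,1]$ and its imaginary part has modulus at most $\pi\kappa/4$. Hence it maps a disc of radius $1/\theta>1$ into $U_\kappa$. Truncate the Taylor series of $F\circ\zeta$ at order $\ell$, evaluate at $w=1$, and apply Cauchy's estimate. The weights are $\omega_{n\ell}=\sum_{k\le\ell}[w^k]\zeta^n$. ∎

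Lemmas 2 and 3 suggest the following variant of MPBP.

> **Algorithm 1** (order $\ell$).
>
> 1. For each interval $I$ with $|I|\le3\ell+1$, sweep the tree inward and outward, computing modulo $z^{\ell+1}$
> $$M_I^{ij}=\mathbb E\Big[\prod_{t\in I}g_i^t(z)\prod_{k\in\partial i\setminus j}M_I^{ki}\,\Big|\,\overline x_i,\overline x_j\Big]. \tag{5}$$
> 2. Store each coefficient as a matrix-product state. After every update, reduce it exactly to its minimal bond dimensions.
> 3. Contract opposite messages to obtain the series of the desired quantity (Appendix F), and apply Lemma 3.

The only quantities discarded are zero singular values and powers of $z$ above $\ell$. All retained coefficients are exact, so errors do not accumulate along the tree.

## III. Application to Kinetic Ising

Take spins $x_i^t=\pm1$, real and possibly asymmetric couplings $J_{ji}$, arbitrary fields $h_i$, a product initial distribution, and inertia $\rho\in[0,1)$. The standard model has $\rho=0$. Put
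$$y_i=\beta\sum_{j\in\partial i}J_{ji}x_j,\qquad\lambda=\beta\max_i\sum_j|J_{ji}|,\qquad\lambda'=\beta\max_j\sum_i|J_{ji}|.$$
The transition probability of [6] is the case $z=1$ of
$$f_i^t(z)=\frac{1+x_i^t\,m_i^z(\boldsymbol x^{t-1})}2,\qquad m_i^z=z\rho x_i+(1-\rho)\tanh(\beta h_i+zy_i). \tag{6}$$
Setting $\phi_i^t=f_i^t(0)$ and $g_i^t(z)=f_i^t(z)/f_i^t(0)$ gives a deformation of the form (2). The dynamics is called *free* if it is not reweighted.

### A. Range of analyticity

**Lemma 4.**

*(a) For the free dynamics with $\lambda<1$, there is $\kappa=\kappa(\lambda,\rho)>0$ such that $\langle O\rangle_z$ is analytic and bounded by $2$ on $U_\kappa$.*

*(b) If in addition $\rho=0$, the deformation is regular, with constants depending only on $\lambda$.*

*(c) There is an absolute constant $\lambda_0>0$ such that (3) holds with $R=2$ whenever $\rho=0$ and $\lambda,\lambda'\le\lambda_0$.*

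The proof is in Appendix C. None of these constants depends on the degree. The condition $\lambda<1$ is of Dobrushin type [18]. For the ferromagnet on the $\Delta$-regular tree, the critical point $(\Delta-1)\tanh\beta J=1$ has $\lambda\to1$ as $\Delta\to\infty$. In that limit the condition covers the whole paramagnetic phase.

### B. Calculation of outgoing messages

Evaluating (5) directly is exponential in the degree. As in [5,6], this is avoided with partial local fields $y_A^t=\beta\sum_{k\in A}J_{ki}x_k^t$, for $A\subseteq\partial i$. At order $\ell$ only their powers up to $\ell$ matter. For $\alpha^t\in\{0,\dots,\ell\}$, define
$$Y_A(\overline\alpha,\overline x_i)=\mathbb E\Big[\prod_{t\in I}\frac{(zy_A^{t-1})^{\alpha^t}}{\alpha^t!}\prod_{k\in A}M_I^{ki}\,\Big|\,\overline x_i\Big].$$
For disjoint $A$ and $B$, the binomial theorem gives
$$Y_{A\cup B}(\overline\alpha,\overline x_i)=\sum_{\overline\alpha'+\overline\alpha''=\overline\alpha}Y_A(\overline\alpha',\overline x_i)\,Y_B(\overline\alpha'',\overline x_i). \tag{7}$$
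Expanding $g_i^t(z)=\sum_\alpha G_\alpha(x_i^t,\xi^{t-1};z)\,(zy_{\partial i\setminus j}^{t-1})^\alpha/\alpha!$, one obtains
$$M_I^{ij}=\sum_{\overline\alpha}Y_{\partial i\setminus j}(\overline\alpha,\overline x_i)\prod_{t\in I}G_{\alpha^t}(x_i^t,\xi^{t-1};z)\pmod{z^{\ell+1}}. \tag{8}$$
Using prefixes and suffixes of the list of neighbors, all outgoing messages require at most $3|\partial i|$ applications of (7). Appendix A shows that the coefficients of every $Y_A$ obey (4) with $Q=2(\ell+1)$, so they are compressed exactly in the same way.

## IV. Results

### A. Bond dimension

**Theorem 1.** *Consider a model on a tree with a regular deformation. This includes every weakly coupled model, with any single-site reweighting, and the free Kinetic Ising dynamics with $\rho=0$ and $\lambda<1$. For discrete states, every message has a $\delta$-approximation with*
$$\log d\le C\big(L^2\log L\,\log\Delta\big)^{1/3}.$$
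*For angles the same holds with $\log^2L$ in place of $\log L$. Apart from the factors $\phi_i^t$, the matrix entries are then trigonometric polynomials of degree at most $CL$. The constant $C$ depends only on $\kappa$, $C_0$ and $q$.*

The bound involves neither $N$ nor $T$. Taking $\delta=\varepsilon/T$ gives a total relative error $O(\varepsilon)$ on every trajectory, however rare, with $d=(T/\varepsilon)^{o(1)}$ at fixed $\Delta$.

**Theorem 2.** *There is $c>0$ such that, for every sufficiently small $\delta$, there is a free Markov dynamics on a tree with $\Delta=3$ and $q=16$ with the following properties. Its transition probabilities are strictly positive, do not depend on time, and satisfy (3) with $R=2$. For one of its messages and every $T\ge L$, all $\delta$-approximations have*
$$\log d\ge c\,L^{2/3}\log^{1/3}L .$$

Thus, for discrete states, both the exponent and the logarithmic factor in Theorem 1 are optimal. The two theorems are proved in Appendices D and E.

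### B. Computational cost

Cost is counted in exact arithmetic operations and zero tests. The inputs are the coefficients $c_e$ and the Fourier coefficients of $\phi$. For Kinetic Ising, the $c_e$ are replaced by $\beta J_{ji}$, $\tanh\beta h_i$ and $\rho$.

**Theorem 3.** *On a tree, Algorithm 1 with $\ell=O(L)$ uses at most $NT\mathcal D$ operations, after which it returns any local observable with absolute error at most $\delta$ in $\mathcal D$ further operations. This holds in the following cases.*

*(a) Weakly coupled models with fixed $\Delta,q,R$. Here $\log\mathcal D=O(L^{2/3}\log^{1/3}L)$ for discrete states and $\log\mathcal D=O(L^{2/3}\log^{2/3}L)$ for angles.*

*(b) Free Kinetic Ising dynamics with $\lambda<1$ and any degrees. Here $\log\mathcal D\le C(L^2\log^2L\,\log\Delta)^{1/3}$, with $C$ depending only on $\lambda$ and $\rho$.*

*(c) Kinetic Ising dynamics with $\rho=0$, $\lambda,\lambda'\le\lambda_0$ and any single-site reweighting. Here $\mathcal D$ is as in (b), with an absolute constant.*

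*In cases (a) and (c), the algorithm also returns $(\log Z)/(NT)$ with error at most $\delta$.*

At fixed $\Delta$ one has $\mathcal D=\delta^{-o(1)}$. In cases (a) and (c), $Z$ is therefore obtained with relative error $\varepsilon$ in $(NT)^{1+o(1)}\varepsilon^{-o(1)}$ operations. Case (c) includes the tilt $e^{\hat h\sum_ix_i^T}$ used for large deviations in [5,6], uniformly in $\hat h$.

### C. Graphs with loops

**Corollary.** *On a graph with loops, the statements of Theorem 3 about observables hold on every edge whose neighborhood of radius $CL$ is a tree. The factor $N$ in the cost is replaced by the number of nodes plus the number of edges.*

Theorem 3 and the corollary are proved in Appendix F.

## V. Conclusion

This work determines the worst-case bond dimension of dynamic messages for weakly coupled discrete models on bounded-degree trees. It is independent of the horizon at fixed error per step, and subpolynomial in the inverse error. The upper bound extends to the standard Kinetic Ising model with $\lambda<1$ and, up to a logarithmic factor, to weakly coupled angular variables. Truncation by order turns it into a deterministic algorithm with a global guarantee.

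Several questions remain open. The algorithmic guarantee does not cover the fixed-$d$ singular-value truncation used in practice, and the constants have not been optimized. The models of Theorem 2 are built for the purpose and depend on $\delta$, so the optimal bond dimension for Kinetic Ising itself could be smaller. Critical and low-temperature dynamics are not treated.

## Appendix A: Rank of the expansion

We prove a statement about general networks. Take a forest with at most $P$ roots, in which every node has at most $\Delta$ children. Roots have depth $0$. Sites are pairs $(v,t)$ with $0\le t\le S$, where $S\ge1$. A *bond* runs from the tail $(v,t)$ to the head $(w,t+1)$ whenever $w=v$ or $w$ is adjacent to $v$. Each bond carries one of at most $K$ labels, and it is *active* if its label is not $0$.

Each site has a weight, which is a power series in $z$ depending on the labels of its bonds. The weight of a root at time $t$ may also depend on an external variable $\xi^t$ with at most $Q$ values, where $Q\ge2$. Assume that a weight is divisible by $z^a$ whenever $a$ active bonds enter the site. Let $F(\overline\xi;z)$ be the sum over labelings of the product of all weights.

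**Lemma 5.** *If $\ell\ge2$, $S\le c_1\ell$ and $P,K,Q\le\ell^{c_1}$, then for $n\le\ell$ the rank of $[z^n]F$ is bounded by (4), with $C$ depending only on $c_1$.*

*Proof.* Fix a cut $t_0$ and positive integers $m,k$. *Slice* $t$ consists of the bonds from time $t$ to $t+1$, and slice $S$ is empty. *Level* $r$ consists of the bonds between depths $r-1$ and $r$, in either direction. To each labeling associate:

1. the first $\tau\ge t_0$ such that slice $\tau$ has at most $m$ active bonds;
2. the first $r\ge1$ such that level $r$ has at most $k$ active bonds in the slices after $\tau$;
3. the set of *marked* nodes, namely the nodes of depth $r$ whose subtree contains the head of an active bond of slice $\tau$.

There are at most $m$ marked nodes. Let $\Lambda$ consist of all sites with $t\le\tau$, together with all sites in the subtrees of marked nodes. Call a bond inner, boundary or outer if it has two, one or no endpoints in $\Lambda$. The *type* of the labeling consists of $\tau$, $r$, the marked set, and the labels of the boundary bonds.

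*Each type factorizes.* Fix a type. Conditions 1 and 3 involve only slices up to $\tau$, whose bonds are inner or boundary. Condition 2 involves only bonds with an endpoint at depth less than $r$ and time greater than $\tau$, and these are outer or boundary. Hence the inner and outer labels are constrained independently.

A root site lies in $\Lambda$ exactly when $t\le\tau$. The labelings of this type therefore sum to
$$F_{\rm in}(\xi^0,\dots,\xi^\tau;z)\,F_{\rm out}(\xi^{\tau+1},\dots,\xi^S;z).$$
At the cut $t_0$, the coefficient of $z^n$ in this product has rank at most $(\ell+1)Q^{\tau-t_0}$.

*There are few types.* Only types that contain a labeling with at most $\ell$ active bonds contribute. For these, $\tau-t_0\le\ell/m$ and $r\le1+\ell/k$. The number of nodes of depth at most $r$ is then at most $n_0=2P\Delta^{1+\ell/k}$.

There are at most $(\ell+1)^2$ choices of $(\tau,r)$, and at most $(2n_0)^m$ marked sets. An active boundary bond of slice $\tau$ has its head at depth less than $r$, since otherwise the head would lie in a marked subtree. These bonds and their labels can be chosen in at most $(n_0^2K)^m$ ways.

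Every other boundary bond joins a marked node to its parent in a slice after $\tau$. There are at most $2mS$ such bonds, and at most $k$ are active, which gives at most $(2mSK)^k$ choices. Altogether,
$$\operatorname{rank}\le(\ell+1)^3\,Q^{\ell/m}\,(2n_0^3K)^m\,(2mSK)^k. \tag{9}$$

*Choice of parameters.* Let $X=(\ell^2\log\ell\,\log Q\,\log\Delta)^{1/3}$. If $X\ge\ell\log Q$, the trivial bound $Q^S$ suffices. Otherwise take $m=\lceil\ell\log Q/X\rceil$ and $k=\lceil X/\log\ell\rceil$. Then $m\le C(\ell\log\ell)^{1/3}$ and $k\le C\ell$, and the logarithm of (9) is at most
$$C\Big[\frac\ell m\log Q+\frac{m\ell}k\log\Delta+(m+k)\log\ell\Big]\le CX.\qquad∎$$

*Proof of Lemma 2.* Use $p$ copies of $V_{ij}$, each rooted at $i$, over the times of $I$ and the preceding time. In each factor (2), collect the terms with equal $(\alpha_j)$, and let the bond from $(j,t-1)$ carry the label $\alpha_j$. At a root, the indices of the two fixed states in $\xi^{t-1}$ are carried together by the bond from $(i,t-1)$ to $(i,t)$.

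The weight of a site is the collected coefficient, multiplied by the basis functions named on its outgoing bonds. It is averaged over the state of the site with $\phi$, unless the site is a root. At the first time the coefficient is $1$. Then $F=(M_I)^p$, and (2) gives the required divisibility. For discrete states, $K=Q=q^2$.

For angles, labels with $|\alpha|>\ell$ can be dropped. By (2), $[z^n]F$ is a trigonometric polynomial of degree at most $\ell$ in each variable. Its rank equals that of its restriction to a grid of $2\ell+1$ points per variable, so $K=Q=(2\ell+1)^2$. Lemma 5 applies in both cases. ∎

For $Y_A$, take the root $i$ with children $A$ and external variable $(\alpha^t,x_i^t)$. Replace the root factor by $(zy_A^{t-1})^{\alpha^t}/\alpha^t!$. Each of its monomials involves at most $\alpha^t$ spins, so the divisibility holds again. Lemma 5 applies with $Q=2(\ell+1)$.

## Appendix B: Weak coupling

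We use the Kotecký–Preiss theorem [19] in the following form. Let $\Xi$ be the sum of $\prod w(S)$ over families of disjoint nonempty subsets $S$ of a finite set. Suppose that $\sum_{S\ni v}|w(S)|e^{|S|}\le1$ for all $v$. Then $\Xi\ne0$, and $\log\Xi$ is an absolutely convergent sum over clusters of overlapping sets. The clusters covering any given $v$ have total absolute value at most $1$.

Expand $M_I$ or $Z_I$ using (2), and group the chosen terms into components connected through their supports. Averages factorize over components. This gives the form $\Xi$, where $w(S)$ sums the averages of the components with total support $S$.

Put $a_e=|c_e|R^{n_e}\exp|S_e|$. Let $B_n$ be the supremum over $v$ of $\sum\prod a_e$, where the sum runs over connected sets of at most $n$ terms covering $v$. Removing a term that covers $v$ leaves components attached to distinct sites of its support. Thus, if $B_n\le1$,
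$$B_{n+1}\le\sup_v\sum_{e:\,v\in S_e}a_e(1+B_n)^{|S_e|}\le1$$
by (3), since $2\exp(1)<6$. As $B_0=0$, the theorem applies for $|z|\le R$, whichever states are held fixed.

It follows that $|\log Z_{[1,T]}|\le N(T+1)$. Also, fixing or changing the state of one site changes the logarithm by at most $2$. The message $M_I$ involves at most $2(|I|+1)$ fixed sites, so $|H_I|\le8|I|$. Fixing the at most two sites of $O$ gives $|\langle O\rangle_z|\le e^4$. This proves Lemma 1. ∎

## Appendix C: Analyticity for Kinetic Ising

### 1. Bounds for complex $z$

For a function $F$ of spins, let $\partial_jF=\frac12(F|_{x_j=1}-F|_{x_j=-1})$ and $\partial_A=\prod_{j\in A}\partial_j$. Identify $F$ with its multilinear extension to the cube $[-1,1]^n$, and define
$$\|F\|_s=\sum_As^{|A|}\|\partial_AF\|_\infty .$$
This norm is submultiplicative by the discrete Leibniz rule, and fixing a spin does not increase it. If $F$ agrees on the vertices with any smooth function on the cube, then $\partial_AF$ is an average of the corresponding mixed derivative of that function.

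Fix $s=(1-\lambda)/6$. Suppose $\psi$ is analytic with $|\psi|\le B$ on $|\operatorname{Re}w|\le2$, $|\operatorname{Im}w|\le3/4$. Cauchy's estimate with radius $1/2$, together with $\sum_{|A|=k}\prod_{j\in A}\beta|J_{ji}|\le1/k!$, gives
$$\|\psi(zy_i)\|_s\le B\sum_{k\ge0}(2|z|s)^k\le2B\qquad(z\in U_{1/4}). \tag{10}$$
Since $|\tanh w|\le1$ for $|\operatorname{Im}w|\le\pi/4$, we get $\|m_i^z\|_s\le2$ on $U_{1/4}$.

On the real line, $|\tanh'|\le1$ and $|\tanh^{(k)}|\le k!(4/3)^k$. For $z_0\in[0,1]$ this gives
$$\sum_{A\ne\emptyset}s^{|A|}\|\partial_Am_i^{z_0}\|_\infty\le\rho s+(1-\rho)(\lambda s+3s^2)=s-\gamma,\qquad\gamma:=3(1-\rho)s^2. \tag{11}$$

The transition operator is $P^zF=F(\boldsymbol m^z)$, and $\boldsymbol m^{z_0}$ maps the cube into itself. Apply the chain rule to $\partial_A(F\circ\boldsymbol m^{z_0})$. Each term partitions $A$ into nonempty blocks and assigns them to coordinates of $F$. These coordinates are distinct because $F$ is multilinear. Summing over $A$,
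$$\|P^{z_0}F\|_s\le\sum_E\|\partial_EF\|_\infty\prod_{i\in E}\sum_{A\ne\emptyset}s^{|A|}\|\partial_Am_i^{z_0}\|_\infty\le\|F\|_{s-\gamma}.$$

If $|z-z_0|\le\gamma/16$, the Schwarz lemma gives $\|m_i^z-m_i^{z_0}\|_s\le\gamma$. Taylor's formula reads
$$P^zF=\sum_E\prod_{i\in E}(m_i^z-m_i^{z_0})\;P^{z_0}\partial_EF,$$
and hence
$$\|P^zF\|_s\le\sum_E\gamma^{|E|}\|\partial_EF\|_{s-\gamma}=\|F\|_s. \tag{12}$$
The weights (6) sum to one for every $z$, and $\|x_i\|_s=1+s$. Therefore $|\langle O\rangle_z|\le(1+s)^2\le2$ on $U_{\gamma/16}$. This proves Lemma 4(a).

From now on $\rho=0$. Then $g_i^t(z)=\psi(zy_i)$, with
$$\psi(w)=\frac{e^{x_i^tw}}{\cosh w+\tanh(\beta h_i)\sinh w},\qquad|\psi(w)|\le\sqrt2\,e^{2|\operatorname{Re}w|}\ \text{ for }|\operatorname{Im}w|\le\tfrac34. \tag{13}$$
The bound holds because the denominator is a convex combination of $e^w$ and $e^{-w}$. For real $w$, one has $|(\log\psi)'|\le2$.

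Fix $\overline\xi$. Let $P_t$ be the transition operator on $V_{ij}\setminus\{i\}$ with $x_i^{t-1}$ fixed, and put $\mathcal K_tF=g_i^t\,P_tF$. Then $M_{[a,b]}=\mathbb E[\mathcal K_a\cdots\mathcal K_b1]$. By (10), (12) and (13), there is an absolute constant $C_1$ with
$$|M_I|\le C_1^{|I|}\ \text{ on }U_{\gamma/16},\qquad M_I\ge C_1^{-|I|}\ \text{ on }[0,1]. \tag{14}$$

### 2. Loss of memory for real $z$

For $|I|\ge2$, let $I^-$, $I^+$ and $I^\circ$ be $I$ without its last time, its first time, and both. Define
$$\Phi_I=\log\frac{M_IM_{I^\circ}}{M_{I^-}M_{I^+}},$$
and $\Phi_I=\log M_I$ for $|I|=1$. Telescoping gives
$$\log M_I=\sum_{I'\subseteq I}\Phi_{I'}, \tag{15}$$
where the sum is over nonempty subintervals. We show that $\Phi_I$ decays exponentially in $|I|$ for $z\in[0,1]$.

For $F>0$ put $\operatorname{Lip}F=\sum_j\|\partial_j\log F\|_\infty$, so that $\max F/\min F\le e^{2\operatorname{Lip}F}$. Let $E_a$ be the average over independent spins with means $\tanh a_k$. Then $\partial\log E_aF/\partial a_k$ is an $F$-weighted average of
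$$\tanh(a_k+\partial_k\log F)-\tanh a_k,$$
so its modulus is at most $\|\partial_k\log F\|_\infty$. Substituting $a_k=\beta h_k+zy_k$ gives $\operatorname{Lip}P_tF\le\lambda\operatorname{Lip}F$. Also $\operatorname{Lip}g_i^t\le2$. With $A=4/(1-\lambda)$, it follows that
$$\operatorname{Lip}F\le A\ \Longrightarrow\ \operatorname{Lip}\mathcal K_tF\le A-2 .$$

We now apply the usual coupling argument for transfer operators. Let $F,G>0$ have $\operatorname{Lip}\le A$. Let $r$ be $\mathcal K_tG/\mathcal K_tF$ divided by its maximum, so that $\operatorname{Lip}r\le2A$ and $e^{-4A}\le r\le1$. Put
$$F'=\Big(1-\frac r{A+1}\Big)\mathcal K_tF .$$
The derivative of $\log(1-r/(A+1))$ with respect to $\log r$ has modulus at most $1/A$, so $\operatorname{Lip}F'\le A$. Moreover, $\mathcal K_tF-F'$ is a positive multiple of $\mathcal K_tG$, and $0<F'\le\vartheta\,\mathcal K_tF$ with $\vartheta=1-e^{-4A}/(A+1)$.

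For $I=[a,b]$, iterate this $n=|I|-2$ times, starting from $(F,G)=(g_i^b,1)$. The functions $u=\mathcal K_{a+1}\cdots\mathcal K_{b-1}g_i^b$ and $v=\mathcal K_{a+1}\cdots\mathcal K_{b-1}1$ then satisfy $0<u-c_nv\le\vartheta^nu$ for a number $c_n$. Both $M_I/M_{I^-}$ and $M_{I^+}/M_{I^\circ}$ are weighted averages of $u/v$. Hence $|\Phi_I|\le-\log(1-\vartheta^n)$ for $n\ge1$. Using (14) for $|I|\le2$, there are $C,\eta>0$, depending only on $\lambda$, with
$$|\Phi_I(z)|\le Ce^{-8\eta|I|}\qquad(z\in[0,1]). \tag{16}$$

### 3. Absence of zeros

That loss of memory leads to analyticity is known for finite hidden Markov chains [20]. Here the estimates must be uniform in the size of the tree. Fix $z_0\in[0,1]$. We prove that, in a disc around $z_0$ whose radius depends only on $\lambda$,
$$M_I(z)\ne0,\qquad\Big|\log\frac{M_I(z)}{M_I(z_0)}\Big|\le\eta|I|\quad\text{for all }I. \tag{17}$$

For any $n_0$, (14) and Cauchy's estimate give a radius within which all intervals with $|I|\le n_0$ have $M_I\ne0$ and $|\Phi_I(z)-\Phi_I(z_0)|\le\eta/(2n_0)$. An interval $I$ has at most $|I|$ subintervals of each length. By (15), the bound in (17) therefore holds within that radius provided the longer subintervals satisfy
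$$|\Phi_{I'}|\le C'e^{-2\eta|I'|}\quad\text{at }z\text{ and }z_0, \tag{18}$$
with $n_0$ large enough in terms of $C'$ and $\eta$. In particular, by (16), it holds for real $z\in[0,1]$ within some distance $r_1<\gamma/16$ of $z_0$.

For $|I|\ge2$ consider the analytic function
$$W_I(z)=\frac{(M_IM_{I^\circ}-M_{I^-}M_{I^+})(z)}{(M_{I^-}M_{I^+})(z_0)} .$$
On the disc of radius $r_1$, $|W_I|\le2C_1^{4|I|}$. One radius of this disc lies in $[0,1]$, and on it $|W_I|\le Ce^{-6\eta|I|}$, by (16) and the real case of (17).

The two-constants theorem [21] states that an analytic function bounded by $B$ on a disc, and by $B'\le B$ on a radius, is bounded at $z$ by $B'^{\,1-\omega(z)}B^{\omega(z)}$. Here $\omega(z)$ is the harmonic measure of the circle in the slit disc, which tends to $0$ at the center. Hence there are $r_2$ and $C_2$, depending only on $\lambda$, such that
$$|W_I(z)|\le C_2e^{-4\eta|I|}\qquad\text{for }|z-z_0|<r_2 .$$

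Take $C'=2C_2$, choose $n_0$ accordingly and so that $C_2e^{-2\eta n_0}\le1/2$, and shrink $r_2$ to the radius associated with $n_0$. Now use induction on $|I|$. If (17) holds for shorter intervals, every $I'\subseteq I$ with $|I'|>n_0$ satisfies
$$\Big|\frac{M_{I'}M_{I'^\circ}}{M_{I'^-}M_{I'^+}}-1\Big|\le|W_{I'}|\,e^{2\eta|I'|}\le C_2e^{-2\eta|I'|}\le\frac12 .$$
Thus $M_I\ne0$ and (18) holds, which closes the induction. By (14) and (17), $|H_I|\le2(\eta+\log C_1)|I|$ on $U_{r_2}$. This proves Lemma 4(b).

### 4. Small couplings

By (13) on the disc $|w|\le1/2$, we have $\psi(w)=1+\sum_{n\ge1}(c_n+c_n'x_i^t)w^n$ with $|c_n|+|c_n'|\le4\cdot2^n$. In the expansion of $y_i^n$, the absolute coefficients sum to at most $\lambda^n$. Those involving a given $x_j$ sum to at most $n\beta|J_{ji}|\lambda^{n-1}$. Supports have at most $n+1$ sites. For $R=2$, the left side of (3) is therefore at most $24\sum_{n\ge1}(n+1)(24\lambda_0)^n$, which is below $1$ for small $\lambda_0$. This proves Lemma 4(c). ∎

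## Appendix D: Truncation of the messages

We prove Theorem 1. Define $\Phi_I$ as in (15), now for a general deformation.

*Decay of the interactions.* Give the factors at each time $t$ their own variable $z_t$. When $z_t=0$, the factors before and after $t$ involve disjoint sites, so the message factorizes. Consequently, the times occurring in any monomial of $\log M_{[1,T]}$ form an interval. The monomials whose interval is exactly $I$ sum to $\Phi_I$. Hence
$$\Phi_I=O(z^{|I|}). \tag{19}$$

Let $\Psi_I=\Phi_I(\overline\xi)-\Phi_I(\overline\xi_*)$. By regularity, $|\Psi_I|\le4C_0|I|$ on $U_\kappa$. Lemma 3 at order $|I|-1$ and (19) then give $|\Psi_I(1)|\le C|I|\theta^{|I|}$.

*Blocks.* Choose $b=O(L)$ with $\sum_{n>b}Cn\theta^n\le\delta/2$. Divide $[1,T]$ into consecutive blocks $I_1,\dots,I_r$ of length $b$, the last possibly shorter, and put $I_{r+1}=\emptyset$. The sum
$$H=\sum_{k=1}^r\big(H_{I_k\cup I_{k+1}}-H_{I_{k+1}}\big)$$
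contains $\Psi_I$ exactly once for each $I$ lying within two consecutive blocks. All omitted intervals are longer than $b$. At $z=1$ we therefore have $|H_{[1,T]}-H|\le\delta T/2$.

*Approximation of the factors.* At $z=1$, $e^H$ is a product of at most $2T$ positive factors $e^{\pm H_I}$ with $|I|\le2b$. On $U_\kappa$, each has modulus between $e^{-2C_0b}$ and $e^{2C_0b}$. Replace each factor by the real part of its approximant from Lemma 3.

The relative error is at most $Ce^{4C_0b}\theta^\ell$, which is at most $\delta/16$ for some $\ell=O(L)$ with $\ell\ge2b$. The logarithm of the product changes by at most $\delta T/4$. Multiplying by $M_{[1,T]}(\overline\xi_*;1)\prod_t\phi_i^t(x_i^t)$ gives a function satisfying (1).

*Rank.* Up to a series independent of $\overline\xi$, the factor $e^{\pm H_I}$ equals $M_I^{\pm1}$. Also,
$$M_I^{-1}=\sum_{p=0}^\ell(1-M_I)^p\pmod{z^{\ell+1}}.$$
Each approximant is thus the real part of a linear combination of the functions $[z^n](M_I)^p$ with $n,p\le\ell$. By Lemma 2, its rank is at most $2(\ell+1)^2D_\ell$.

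A factor straddles the cut $t$ only if $t+1\in I$, which happens for at most three factors. Therefore
$$d\le\big(2(\ell+1)^2D_\ell\big)^3,$$
which is the stated bound. For angles, each variable occurs in at most six factors, each of degree at most $\ell$. ∎

## Appendix E: A dynamics that needs large matrices

We prove Theorem 2. The model stores a long word in the positions of a few tokens deep in the tree, and spells it out twice at the root.

### 1. From token rules to transition probabilities

Take a tree rooted at $i$, with at most two children per node, and attach a leaf $j$ as the parent of $i$. The state of a node consists of four bits $\pm1$, called *wires*. One wire is directed to each child. Two wires, of *colors* $0$ and $1$, are directed to the parent. Some wires may be unused.

A *move* of node $v$ is a pair $(\mathrm{In},\mathrm{Out})$, where $\mathrm{In}$ is a set of wires directed to $v$ and $\mathrm{Out}$ is a nonempty set of wires of $v$. Each node will have at most six moves, and $j$ has none. The initial state is uniform, and
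$$f_v^t=\frac1{16}\Big[1+\eta\sum_{\text{moves of }v}\ \prod_{\sigma\in\mathrm{In}}\sigma^{t-1}\prod_{\sigma\in\mathrm{Out}}\sigma^t\Big].$$
For $0<\eta<1/6$ this is a strictly positive transition probability. Take $\phi$ uniform and $n_e=3$ for all Fourier terms of $g-1$. There are at most $16^4$ such terms per factor, each of modulus at most $6\eta$. So (3) holds with $R=2$ for a small absolute $\eta$, which we fix.

A *diagram* selects at most one move at each site with $t\ge1$, so that a wire belongs to $\mathrm{Out}$ at time $t$ exactly when it belongs to $\mathrm{In}$ at time $t+1$. We then say that a token travels on the wire. The two wires from $i$ to $j$ are exempt from this condition, and the tokens on them form the *output*. Expanding the product of the $f_v^t$ gives
$$\Big\langle\prod_{\sigma^t\in\mathcal O}\sigma^t\Big\rangle=\sum_{\text{diagrams with output }\mathcal O}\eta^{\#\text{moves}}. \tag{20}$$

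### 2. The tree and the moves

Let $b\ge2$, $m=2^b$ and $S=4mb$. The tree has the following parts.

- A complete binary tree of depth $b$ is rooted at $i$. Its leaves are the *hubs* $k=0,\dots,m-1$.
- One child of each hub is the root of a binary *memory tree* of depth $mb$. Its leaves are indexed by words $w=(w_0,\dots,w_{m-1})\in\{0,\dots,m-1\}^m$.
- Memory leaf $w$ is the first node of a downward path $v_0,\dots,v_{2m-1}$. From each $v_n$ hangs a side path of length $l_n\ge1$, determined by $l_0+\dots+l_n+n=(n+1)S+w_{n\bmod m}$.
- The other child of each hub is the root of a binary *decoder tree* of depth $b$, with leaves $a=0,\dots,m-1$. Leaf $a$ is the first node of a downward path $v'_0,\dots,v'_{m-a+2b-1}$.

The moves do not depend on time.

1. Each node $v_0$ can *create* a token, with $\mathrm{In}$ empty, and send it into its side path. A token runs to the end of a side path and back. When it returns to $v_n$, this node sends a *messenger* to its parent. If $n<2m-1$, it also passes the token to $v_{n+1}$, which forwards it into its own side path. All these upward steps use color $0$.
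2. Messengers are relayed up to the hub, then down the decoder tree, to either child at each step, and then down the attached path.
3. For $0\le s<2b$, when the messenger reaches $v'_{m-a+s}$, this node also sends a *pulse* upward. Its color is digit $s$ of the $2b$-bit string $(k,a)$. The last node of the path sends only the pulse. Pulses are relayed up to the output with unchanged color.

Every move other than a creation has exactly one incoming token, and no move absorbs a token without sending one. So in any diagram each creation produces exactly $2m$ messengers. Each messenger produces one *packet*, consisting of $2b$ output pulses at times $p,p+2,\dots,p+4b-2$ that spell $(k,a)$.

Suppose the creation occurs in leaf $w$ at time $t_*$, and messenger $n$ is routed to leaf $a$. Adding the travel times gives
$$p+2a=t_*+\tau_0+2(n+1)S+2w_{n\bmod m},\qquad\tau_0=mb+2m+3b+3. \tag{21}$$

### 3. A large diagonal submatrix

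Let $W$ and $W'$ be $m\times m$ arrays with entries in $\{0,\dots,m-1\}$. Put
$$p_{kn}=1+4bk+\tau_0+2(n+1)S\qquad(0\le k<m,\ 0\le n<2m).$$
Let $\mathcal O(W,W')$ consist of one packet starting at each $p_{kn}$. It spells $(k,W_{kn})$ for $n<m$ and $(k,W'_{k,n-m})$ for $n\ge m$. These packets do not overlap. Those depending on $W$ end before time $p_{0m}$, and the others start at or after it.

*If a diagram has this output, then $W=W'$.* All output times have the same parity, and a packet fills $2b$ consecutive times of that parity. Reading from the left, the output splits into packets in only one way. Exactly $2m$ packets carry the label $k$, so there is exactly one creation below hub $k$.

For this hub, the values $p+2a$ increase with $p_{kn}$, and the right side of (21) increases with $n$. Packets and messengers therefore correspond in order. By (21), the values for $n$ and $n+m$ differ by $2mS$. Since $p_{k,n+m}-p_{kn}=2mS$, this gives $W_{kn}=W'_{kn}$.

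*If $W=W'$, such a diagram exists.* Below hub $k$, create a token at time $1+4bk$ in the leaf indexed by row $k$ of $W$. Route messenger $n$ to $a=W_{k,n\bmod m}$.

No site is used twice. Messengers move away from the token that emits them, and they reach a hub more than $2(S-m)$ steps apart. All pulses of a messenger have passed back through the hub within $2(m+3b+1)<2(S-m)$ steps. Different pulses reach $i$ at different times, so they never meet.

In this diagram, each of the $m$ created tokens makes $O(m^2b)$ moves. Each of the $2m^2$ messengers makes $O(mb)$ moves, and each of the $4m^2b$ pulses makes $O(m)$ moves. The total is at most $Cm^3b$.

By (20), the matrix of averages indexed by $(W,W')$ is diagonal. It has size $2^{m^2b}$, and its diagonal entries are at least $\eta^{Cm^3b}$.

Choose $T_0=O(m^2b)$ so that these diagrams fit in $[1,T_0]$ and the descendants of any creation fit in $T_0$ consecutive times. By translation, the same diagonal structure is present in every window of $T_0$ times. Put
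$$\varepsilon_b=2^{-m^2b}\eta^{Cm^3b}.$$
Suppose a distribution of the output bits in such a window is at $\ell^1$ distance less than $\varepsilon_b$ from the true one. Every entry of its matrix differs from the true entry by less than $\varepsilon_b$, so its matrix is invertible. Its rank at the cut between the two halves of the pattern is therefore at least $2^{m^2b}$.

### 4. From one window to the whole horizon

Let $T\ge2T_0$. Take $r=\lfloor T/(2T_0)\rfloor\ge T/(4T_0)$ windows of length $T_0$, separated by gaps of length $T_0$. The last descendant of any creation is an output pulse, so families ending in different windows occupy disjoint times. Thus (20) factorizes, and the output bits of different windows are independent.

Here $\mu_{ij}$ is the law of $\overline x_i$. Given a $\delta$-approximation, fix $\overline x_j$ and normalize it to a distribution $\nu$. By (1), $\mathrm{KL}(\mu_{ij}\|\nu)\le2\delta T$. Marginalize onto the output bits in the windows.

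By the chain rule, there are a window and values of the earlier windows for which the conditional divergence is at most $2\delta T/r\le8\delta T_0$. By independence and Pinsker's inequality, this conditional of $\nu$ is within $\ell^1$ distance $4\sqrt{\delta T_0}$ of the true law of the window. Fixing variables and summing over them do not increase the rank, so the conditional has rank at most $d$.

Choose the largest $b$ with $4\sqrt{\delta T_0}<\varepsilon_b$. Then $d\ge2^{m^2b}$, with $m^3b=\Theta(L)$ and $b=\Theta(\log L)$. Hence
$$m^2b=(m^3b)^{2/3}b^{1/3}=\Theta\big(L^{2/3}\log^{1/3}L\big).$$
For small $\delta$, the requirement $T\ge2T_0$ follows from $T\ge L$. ∎

## Appendix F: Cost of the algorithm

*Short windows suffice.* Give each time its own variable $z_s$, and let $O$ involve times $t\le t'$. If $z_s=0$ for some $s\le t$, the factors before $s$ cancel in the ratio defining $\langle O\rangle_z$. If $z_s=0$ for some $s>t'$, the factors after $s$ cancel. So only factors in $I=[t-\ell,t'+\ell]\cap[1,T]$ affect the series up to order $\ell$, and
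$$\langle O\rangle_z=\frac{\mathbb E[O\,M_I^{ij}M_I^{ji}]}{\mathbb E[M_I^{ij}M_I^{ji}]}\pmod{z^{\ell+1}},$$
where $(i,j)$ is an edge containing the nodes of $O$.

If $t'-t\le\ell$, this window is among those computed. If $z_s=0$ for some $t<s\le t'$, the average factorizes. Hence for $t'-t>\ell$ the series equals, to order $\ell$, the product of two one-site series.

The argument for (19) also applies to $Z_I=\mathbb E[M_I^{ij}M_I^{ji}]$. By the analogue of (15), the series of $\log Z_{[1,T]}$ to order $\ell$ is a signed sum of $O(T\ell)$ series $\log Z_I$ with $|I|\le\ell$.

*Accuracy.* Lemmas 1 and 4 bound $\langle O\rangle_z$ on $U_\kappa$. In cases (a) and (c) they also bound $(\log Z_{[1,T]})/(NT)$. Lemma 3 then gives error at most $\delta$ with $\ell=O(L)$.

*Operations.* There are $O(T\ell)$ windows and $O(N)$ updates per window. By Appendix A, every stored coefficient has bond dimension at most $D_\ell$ after reduction. Series modulo $z^{\ell+1}$ are represented by triangular Toeplitz matrices, which enlarges bond dimensions by powers of $\ell+1$.

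In case (a), update (5) takes Kronecker products of fewer than $\Delta$ messages and couples consecutive times through polynomially many labels. Before reduction its bond dimension is $(\ell D_\ell)^{O(\Delta)}$. In cases (b) and (c), the operations (7) and (8) involve at most two matrix-product states, and the bond dimension is $(\ell D_\ell)^{O(1)}$, with $Q=2(\ell+1)$.

Reductions and contractions take polynomial time in these sizes. Substituting $\ell=O(L)$ in (4) proves Theorem 3. ∎

*Loops.* The bounds on $\langle O\rangle_z$ in Appendices B and C did not use the absence of loops. Give each factor its own variable. A group of factors that shares no site with $O$ or with the remaining factors cancels in the ratio. Thus, in a monomial of degree at most $\ell$, every factor is linked to $O$ by a chain of overlapping factors, and lies within distance $2\ell-1$ of the edge.

Run $2\ell$ parallel iterations of (5), starting from $M=1$. The iterates are messages of computation trees, so Appendix A applies to them. If the neighborhood of radius $2\ell$ is a tree, they include all the relevant factors and give the exact series to order $\ell$. This proves the corollary. ∎
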